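\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\R{{\mathbb{R}}}
\def\X{{\mathbb{X}}}
\def\h{{\mathbb{H}}}
\def\Pm{{\mathcal{P}}}
\def\Ent{{\mathcal{H}}}
\def\KL{{\mathcal{D}}}
\def\Lp{{\mathcal{L}}}
\def\U{{\mathcal{U}}}
\def\eps{\epsilon}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\essinf}{ess\,inf}
\newenvironment{keywords}{\begin{center}\begin{small}\textbf{Index Terms.}}{\end{small}\end{center}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{On the Sharp Rate at Which Weak and Entropic Convergence Imply
Convergence in Variation on Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
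\maketitle

\begin{abstract}
Piera and Parada showed that, when the limiting density has a bounded
continuous logarithm, weak convergence together with convergence of
differential entropy is equivalent to Kullback-Leibler convergence. We
determine how far this statement can be strengthened. Let $p$ be any density
of finite entropy on a convex body in $\R^k$. Among measures within Prohorov
distance $\eps$ of $p$ and with entropy within $\delta$ of that of $p$, the
largest squared distance in variation from $p$ is shown to be
$\min\{1,\delta+E(\eps)\}$, up to factors depending only on $k$. Here $E(\eps)$
is the value of a total variation denoising problem with datum $p$. When
$\log p$ is bounded, the largest Kullback-Leibler divergence is of order
$\delta+E(\eps)$, and the factors can be taken to depend only on the
oscillation of $\log p$. For positive $\alpha$-H\"older densities,
$0<\alpha<1$, the optimal rate is $\delta+\eps^{2\alpha/(1+\alpha)}$. Finally,
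on an arbitrary closed set of positive measure, the equivalence itself holds at
a density $p$ of finite entropy if and only if $p^{-\eta}+p^{1+\eta}$ is
integrable for some $\eta>0$.
\end{abstract}

\begin{keywords}
Differential entropy, Prohorov metric, convergence in variation,
Kullback-Leibler divergence, lower bounds, total variation denoising
\end{keywords}

\section{Introduction}\label{intro}

Weak convergence of probability measures does not see fine oscillations of
their densities, whereas differential entropy does. Convergence of entropy can
therefore upgrade weak convergence to a strong form of convergence. Piera and
Parada \cite[Theorem 3.1]{PP} proved the following version of this principle.
If $\mu$ has a density $p$ on a closed set $\X\subseteq\R^k$ and $\log p$ is
bounded and continuous, then for every sequence $\{\mu_n\}$ of probability
measures on $\X$ with finite entropy the assertions
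\begin{enumerate}
\item $\mu_n\Rightarrow\mu$ and $\Ent[\mu_n]\to\Ent[\mu]$,
\item $\KL[\mu_n\|\mu]\to0$
\end{enumerate}
are equivalent. Here $\Rightarrow$ is weak convergence, $\Ent$ is differential
entropy and $\KL$ is Kullback-Leibler divergence. If the log-densities of the
$\mu_n$ are uniformly bounded, both assertions are also equivalent to
convergence in variation \cite[Corollary 3.1]{PP}.

That (i) implies convergence in variation on a set of finite measure goes back
to Visintin \cite{Vi} and to Borwein and Lewis \cite{BL}. Rates are known for
maximum entropy approximations under moment constraints \cite{BL,BS}.
Conditions for entropy convergence were given by Godavarti and Hero \cite{GH},
by Ghourchian, Gohari and Amini \cite{GGA}, and recently by Godavarti \cite{Go},
whose condition is necessary and sufficient on bounded sets. In these three
works the densities are already assumed to converge in a strong sense.

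Quantitative results that start from a weak distance rest on regularity. The
HWI inequality of Otto and Villani \cite{OV} and the bounds of Polyanskiy and Wu
\cite{PW} control entropy differences by a Wasserstein distance, given control
of the gradient of a log-density. Distance in variation is bounded by weak
distances when both measures are smooth \cite{CW} or log-concave \cite{MM}.
Bariletto and Walker \cite{BW} relate the Prohorov distance to the size of the
set on which two densities cross. We know of no result that finds the rate in
the passage from (i) to strong convergence at a general fixed limit.

This paper finds that rate on convex bodies. Suppose that $\nu$ is within
Prohorov distance $\eps$ of $\mu$ and that $|\Ent[\nu]-\Ent[\mu]|\le\delta$, and
assume nothing else about $\nu$. How far from $\mu$ can $\nu$ be? The answer is
governed by
\begin{equation}\label{Eintro}
E_\mu(\eps)=\inf_q\left\{\int_\X\Big(p\log\frac pq-p+q\Big)dx
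+\eps\int_\X|\nabla q|\,dx+\eps\log\frac{\max q}{\min q}\right\},
\end{equation}
where $q$ ranges over positive Lipschitz functions. The first two terms are the
denoising functional of Rudin, Osher and Fatemi \cite{ROF}, in the form used for
Poisson noise \cite{LCA}.

For every $\mu$ of finite entropy we construct such a $\nu$ with
$\KL[\nu\|\mu]\ge\delta+E_\mu(\eps)/2$ and
$\|\nu-\mu\|_V^2\ge\min\{1,\delta+E_\mu(\eps)/2\}$. The second bound is optimal
for every $\mu$, up to a factor of order $k$. When $\log p$ is bounded, as in
\cite{PP}, both are optimal up to factors that depend only on the oscillation
of $\log p$, and not on the dimension or the body.

Several concrete rates follow. For a non-uniform limit the rate is never better
than $\delta+\eps$, and it is of that order exactly when $p$ has bounded
variation and $\log p$ is bounded. For a positive $\alpha$-H\"older density,
$0<\alpha<1$, the argument of \cite{PP} gives the rate $\delta+\eps^\alpha$,
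while the optimal rate is $\delta+\eps^{2\alpha/(1+\alpha)}$. Under continuity
alone the convergence can be arbitrarily slow, even if the entropies are
exactly equal and the log-densities are uniformly bounded. We also find, on
arbitrary closed sets, all limits of finite entropy for which (i) and (ii) are
equivalent.

Section \ref{prelim} fixes notation and collects the known tools. Section
\ref{gain} compares (\ref{Eintro}) with the largest increase of entropy in a
Prohorov ball, which is the main step. Section \ref{rates} contains the
construction, the matching upper bounds and the examples. Section \ref{general}
treats general supports, and Section \ref{concl} summarizes.

\section{Preliminary Elements}\label{prelim}

We first introduce the quantities to be studied and the standard facts on
couplings and entropy that the proofs use.

\subsection{Definitions}

The set $\X\subseteq\R^k$ is closed and has positive Lebesgue measure $|\X|$. It
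is a \emph{convex body} if it is also convex and bounded. Integrals are over
$\X$ and with respect to Lebesgue measure unless indicated otherwise, and
logarithms are natural. We write $\Pm(\X)$ for the Borel probability measures
on $\X$, and $\h(\X)$ for those $\nu$ having a density $v$ with
$\int v|\log v|<\infty$. For these, $\Ent[\nu]\doteq-\int v\log v$. Throughout,
$\mu\in\h(\X)$ has density $p$. We put $\|\nu-\mu\|_V\doteq\int|v-p|$ and
$\KL[\nu\|\mu]\doteq\int v\log(v/p)\in[0,\infty]$.

For $u\ge0$, $w>0$ and functions $f\ge0$, $g>0$, let
\[
i(u,w)\doteq u\log\frac uw-u+w,\qquad I(f,g)\doteq\int i(f,g),\qquad
\Lambda(f)\doteq\log\frac{\esssup f}{\essinf f}.
\]
The function $i$ is convex and $i(u,w)\ge(\sqrt u-\sqrt w)^2$. By Taylor's
formula,
\begin{equation}\label{quad}
\frac{(u-w)^2}{2b}\le i(u,w)\le\frac{(u-w)^2}{2a},\qquad u,w\in[a,b]\subset(0,\infty).
\end{equation}
The inequality $i(u,wz)\ge0$ can be rewritten as
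\begin{equation}\label{young}
u\log z\le i(u,w)+w(z-1),\qquad z>0.
\end{equation}
\emph{Clipping to $[a,b]$} is the map $c(w)\doteq\max\{a,\min\{w,b\}\}$. If
$z\in[a,b]$, then $c(w)$ lies between $w$ and $z$. Since $i(u,\cdot)$ is convex
and nonnegative,
\begin{equation}\label{clip}
i(u,c(w))\le i(u,w)+i(u,z),\qquad z\in[a,b].
\end{equation}

\begin{definition}
Let $\X$ be a convex body and $\Lp$ the set of strictly positive Lipschitz
functions on $\X$. For $\eps>0$, the denoising energy of $\mu$ is
\[
E_\mu(\eps)\doteq\inf_{q\in\Lp}\Big\{I(p,q)+\eps\int|\nabla q|+\eps\Lambda(q)\Big\}.
\]
We also set $C_\mu\doteq\min\{k+1,\,2+2\Lambda(p)\}$, where
$\Lambda(p)=\infty$ is allowed.
\end{definition}

Clearly $E_\mu(\eps)$ is nondecreasing and $E_\mu(\eps)/\eps$ is nonincreasing.
If $0<a\le p\le b$, the infimum may be restricted to $q$ with values in $[a,b]$,
because clipping increases none of the three terms (use (\ref{clip}) with
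$z=u$).

\subsection{Weak neighborhoods and transport}

Let $\X$ be a convex body. For $\eps>0$ and $\tau\in[0,1)$, let
$\U_\mu(\eps,\tau)$ be the set of $\nu\in\Pm(\X)$ for which some coupling $\pi$ of
$\mu$ and $\nu$ satisfies $\pi\{|x-y|>\eps\}\le\tau$. We call such a coupling
admissible. The set $\U_\mu(\eps,\tau)$ is convex and weakly compact. By
Strassen's theorem \cite[Section 11.6]{Du}, the Prohorov metric $\rho$ satisfies
\[
\rho(\nu,\mu)\le\eps\quad\Longleftrightarrow\quad\nu\in\U_\mu(\eps,\eps).
\]
Any part of the transported mass can be left where it started. That is, if
$\pi$ is admissible for $\nu$ and $0\le\pi'\le\pi$ has first and second marginals
$\pi_1'$ and $\pi_2'$, then
\begin{equation}\label{return}
\nu+\pi_1'-\pi_2'\in\U_\mu(\eps,\tau).
\end{equation}
To see this, replace $\pi'$ in $\pi$ by the diagonal coupling of $\pi_1'$.

\begin{lemma}\label{AGS}
Let $\mu,\nu\in\Pm(\X)$ have almost everywhere positive densities $p,v$, and let
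$1<r<\infty$. The minimum of $\int|x-y|^rd\pi$ over couplings of $\mu$ and $\nu$
is attained by a map $T:\X\to\X$. Almost everywhere, $T$ has an approximate
differential $A$, which is diagonalizable with nonnegative eigenvalues and
satisfies $p=(v\circ T)\det A$. For $t\in[0,1]$ the map
$T_t(x)\doteq(1-t)x+tT(x)$ is injective outside a null set, and for Borel
$f\ge0$,
\begin{equation}\label{area}
\int(f\circ T_t)\det\big((1-t)\mathrm{Id}+tA\big)\le\int f.
\end{equation}
\end{lemma}

\begin{proof}
These facts are in \cite[Theorems 6.2.4 and 6.2.7, Lemmas 5.5.3 and 7.2.1]{AGS};
see also the proof of Proposition 9.3.9 there. Inequality (\ref{area}) is the
area formula together with $T_t(\X)\subseteq\X$.
\end{proof}

\subsection{Entropy}

Write $\lambda_A$ for the uniform distribution on a set $A$. If $|\X|<\infty$,
then $\Ent[\nu]=\log|\X|-\KL[\nu\|\lambda_\X]$. This extends $\Ent$ to a concave,
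weakly upper semicontinuous function on $\Pm(\X)$, equal to $-\infty$ outside
$\h(\X)$. For compact $\X$, the Donsker-Varadhan formula \cite[Lemma 1.4.3]{DE}
and the density of Lipschitz functions give
\begin{equation}\label{DV}
\Ent[\nu]=\inf_{w\in\Lp}\Big\{\int w-1-\int\log w\,d\nu\Big\},\qquad\nu\in\Pm(\X).
\end{equation}
In particular $\inf_{q\in\Lp}I(p,q)=0$, so $E_\mu(\eps)\to0$ as $\eps\downarrow0$.

Now let $\X$ be arbitrary and let $\nu\in\h(\X)$ have density $v$. If $\log p$ is
$\nu$-integrable, then
\begin{equation}\label{ident}
\KL[\nu\|\mu]=-\Ent[\nu]-\int v\log p.
\end{equation}
The set $\h(\X)$ is convex, and for $t\in[0,1]$
\begin{equation}\label{mix}
0\le\Ent[(1-t)\mu+t\nu]-(1-t)\Ent[\mu]-t\Ent[\nu]\le-t\log t-(1-t)\log(1-t).
\end{equation}
For $|s|\le1$ let
\[
\ell(s)\doteq\tfrac12(1+s)\log(1+s)+\tfrac12(1-s)\log(1-s),
\qquad\text{so that}\quad s^2/2\le\ell(s)\le s^2.
\]
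At $t=1/2$ the middle expression in (\ref{mix}) equals
$\int\frac{v+p}2\,\ell\big(\frac{v-p}{v+p}\big)$. With the Cauchy-Schwarz
inequality this gives
\begin{equation}\label{mid}
\frac12\|\nu-\mu\|_V^2\le\int\frac{(v-p)^2}{v+p}
\le4\Ent\Big[\frac{\mu+\nu}2\Big]-2\Ent[\mu]-2\Ent[\nu].
\end{equation}

\section{Entropy Gain in a Prohorov Ball: Characterization in Terms of Total
Variation Denoising}\label{gain}

In this section and the next, $\X$ is a convex body. A small weak perturbation
can lower the entropy by an arbitrary amount, as the counterexample in
\cite[Section 3]{PP} shows. Here we find how much it can raise the entropy.
Define
\[
G_\mu(\eps,\tau)\doteq\max_{\nu\in\U_\mu(\eps,\tau)}\Ent[\nu]-\Ent[\mu],
\qquad G_\mu(\eps)\doteq G_\mu(\eps,\eps).
\]
The maximum exists by compactness and upper semicontinuity. For a Lipschitz
function $f$ on $\X$ and $s\ge0$, let
\[
M_sf(x)\doteq\max\{f(y):y\in\X,\ |y-x|\le s\}.
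\]
If $P$ is the nearest point projection onto $\X$, then
$M_sf(x)=\max_{|z|\le1}f(P(x+sz))$. Hence $M_sf(x)$ is jointly Lipschitz in
$(s,x)$.

We start with an exact dual formula. Its proof combines maximum entropy duality
(see for instance \cite{DPS}) with the worst-case expectation over a Prohorov
ball, familiar from robust optimization \cite{BV}. Nonlocal total variations
similar to $\int(M_\eps q-q)$ also occur in adversarial classification
\cite{BGM}.

\begin{lemma}\label{dual}
For $\eps>0$ and $\tau\in[0,1)$,
\[
G_\mu(\eps,\tau)=\inf_{q\in\Lp}\Big\{I(p,q)+\int(M_\eps q-q)+\tau\Lambda(q)\Big\}.
\]
\end{lemma}

\begin{proof}
The expression in braces equals $\Phi(q)-\Ent[\mu]$, where
\[
\Phi(q)\doteq\int M_\eps q-1-\int\log q\,d\mu+\tau\Lambda(q).
\]
For $x,y\in\X$ we have
$\log M_\eps q(y)\ge\log q(x)-\Lambda(q)\mathbf 1\{|x-y|>\eps\}$. Integrate this
against an admissible coupling and take $w=M_\eps q$ in (\ref{DV}). The result is
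$\Ent[\nu]\le\Phi(q)$ for all $\nu\in\U_\mu(\eps,\tau)$, which is one inequality.

For the other, note that $\int e^g-1-\int g\,d\nu$ is convex and sup-norm
continuous in the Lipschitz function $g$, and is affine and weakly continuous in
$\nu$. By (\ref{DV}) and Sion's minimax theorem \cite{Si},
\begin{equation}\label{minimax}
\Ent[\mu]+G_\mu(\eps,\tau)=\inf_g\ \max_{\nu\in\U_\mu(\eps,\tau)}
\Big\{\int e^g-1-\int g\,d\nu\Big\}.
\end{equation}
Fix $g$. Put $h\doteq-M_\eps(-g)$ and $m\doteq\min g=\min h$. Choose
$t\in[m,\max h]$ with $\mu\{h>t\}\le\tau\le\mu\{h\ge t\}$, and a Borel function
$\chi$ with $\mathbf 1\{h>t\}\le\chi\le\mathbf 1\{h\ge t\}$ and
$\int\chi\,d\mu=\tau$.

Draw $x$ from $\mu$. With probability $\chi(x)$, move it to a fixed minimizer of
$g$. Otherwise move it to a point $y\in\X$ with $|y-x|\le\eps$ and $g(y)=h(x)$.
Such pairs $(x,y)$ form a compact set, so $y$ can be chosen measurably. The
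resulting law $\nu$ lies in $\U_\mu(\eps,\tau)$. Since
$(1-\chi)h=\min\{h,t\}-\chi t$,
\[
\int g\,d\nu=\int\min\{h,t\}\,d\mu-\tau(t-m).
\]
The function $q\doteq e^{\min\{h,t\}}$ belongs to $\Lp$ and satisfies
$\Lambda(q)=t-m$ and $M_\eps q\le e^g$. Thus the maximum in (\ref{minimax}) is at
least $\Phi(q)$, and the lemma follows.
\end{proof}

The next lemma uses the transport argument behind the HWI and Sobolev
inequalities \cite{OV,CNV}. The gradient in it falls on an auxiliary function
$q$, so no regularity of $p$ is needed.

\begin{lemma}\label{transport}
For $\eps>0$ and $q\in\Lp$,
\[
G_\mu(\eps,0)\le kI(p,q)+\eps\int|\nabla q|.
\]
\end{lemma}

\begin{proof}
Let $\nu\in\U_\mu(\eps,0)\cap\h(\X)$ have density $v$, and suppose first that
$p,v\ge a>0$. Take $r$, $T$ and $A$ as in Lemma \ref{AGS}, and put
$j\doteq(\det A)^{1/k}$. By (\ref{area}) with $t=1$ and $f=1$, the function $j$
is integrable. The eigenvalues of $A$ are nonnegative and the geometric mean is
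concave, so
\[
\det\big((1-t)\mathrm{Id}+tA\big)\ge(1-t+tj)^k\ge1+tk(j-1).
\]
Using this in (\ref{area}) with $f=q$ gives
\[
k\int(q\circ T_t)(j-1)\le\int\frac{q-q\circ T_t}{t},\qquad0<t\le1.
\]
Let $t\downarrow0$, using Rademacher's theorem and dominated convergence.
Optimality of $T$ gives $\int|T(x)-x|^rp(x)\,dx\le\eps^r$. Hence, by H\"older's
inequality,
\[
k\int q(j-1)\le\int|\nabla q(x)|\,|T(x)-x|\,dx
\le\eps a^{-1/r}\|\nabla q\|_{L^{r/(r-1)}(dx)}.
\]
The identity $p=(v\circ T)j^k$ and (\ref{young}) now yield
\[
\Ent[\nu]-\Ent[\mu]=k\int p\log j
\le kI(p,q)+\eps a^{-1/r}\|\nabla q\|_{L^{r/(r-1)}(dx)}.
\]
Letting $r\uparrow\infty$ gives the required bound.

In general, apply this bound to $\mu_\eta\doteq(1-\eta)\mu+\eta\lambda_\X$ and
$\nu_\eta\doteq(1-\eta)\nu+\eta\lambda_\X\in\U_{\mu_\eta}(\eps,0)$, and let
$\eta\downarrow0$. Both entropies converge by (\ref{mix}). So does the term $I$,
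which equals $-\Ent[\mu_\eta]-\int\log q\,d\mu_\eta-1+\int q$.
\end{proof}

\begin{theorem}\label{thmgain}
Let $\X$ be a convex body, $\mu\in\h(\X)$ and $0<\eps<1$. Then
\[
(1-e^{-1})\,E_\mu(\eps)\le G_\mu(\eps)\le C_\mu E_\mu(\eps).
\]
\end{theorem}

\begin{proof}
\emph{The lower bound.} Fix $q\in\Lp$, and put $q_s\doteq M_sq$ and
$\phi(s)\doteq\int(q_s-q)$. Since $q_s(x')\le q_{s+|x'-x|}(x)$, we have
$|\nabla q_s|\le\partial_sq_s$ at every interior point of differentiability of
$(s,x)\mapsto q_s(x)$. The function $\phi$ is Lipschitz, and it follows that
$\int|\nabla q_s|\le\phi'(s)$ for almost every $s$. From $q\le q_s\le\max q$ we
also get $I(p,q_s)\le I(p,q)+\phi(s)$ and $\Lambda(q_s)\le\Lambda(q)$. Using $q_s$
in the definition of $E_\mu$ gives
\[
E_\mu(\eps)\le I(p,q)+\eps\Lambda(q)+\phi(s)+\eps\phi'(s)
\]
for almost every $s$. Average over $s\in(0,\eps)$ with the probability density
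$e^{s/\eps}/(\eps(e-1))$. As $\phi(0)=0$,
\[
E_\mu(\eps)\le I(p,q)+\eps\Lambda(q)+\frac e{e-1}\,\phi(\eps).
\]
Taking the infimum over $q$, Lemma \ref{dual} gives
$E_\mu(\eps)\le\frac e{e-1}G_\mu(\eps)$.

\emph{The upper bound with constant $k+1$.} Fix $q\in\Lp$ and let $c$ be clipping
to $[\min q,\max q]$. The map $c$ is nondecreasing and $1$-Lipschitz, so every
$w\in\Lp$ satisfies
\begin{equation}\label{clipM}
M_\eps(c\circ w)-c\circ w\le M_\eps w-w,\qquad\Lambda(c\circ w)\le\Lambda(q).
\end{equation}
Also $I(p,c\circ w)\le I(p,w)+I(p,q)$ by (\ref{clip}). Use $c\circ w$ in Lemma
\ref{dual} with $\tau=\eps$, and take the infimum over $w$ by the same lemma with
$\tau=0$. With Lemma \ref{transport},
\[
G_\mu(\eps)\le G_\mu(\eps,0)+I(p,q)+\eps\Lambda(q)
\le(k+1)I(p,q)+\eps\int|\nabla q|+\eps\Lambda(q).
\]
Hence $G_\mu(\eps)\le(k+1)E_\mu(\eps)$.

\emph{The upper bound with constant $2+2\Lambda(p)$.} Assume $\Lambda(p)<\infty$.
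In the definition of $E_\mu$ it suffices to consider $q$ with
$L\doteq\Lambda(q)\le\Lambda(p)$. Fix such a $q$, and fix $\eta>0$. Apply Lemma
\ref{transport} to the measure with density $q/\int q$, taking this same density
as the auxiliary function. The term containing $k$ then vanishes. By Lemma
\ref{dual} and homogeneity, there is $w\in\Lp$ with
\begin{equation}\label{wq}
I(q,w)+\int(M_\eps w-w)\le\eps\int|\nabla q|+\eta.
\end{equation}
By (\ref{clipM}), and (\ref{clip}) with $z=u$, we may assume
$\min q\le w\le\max q$. Then $\Lambda(w)\le L$ and $\log(q/w)\le L$.

Put $\theta\doteq1/(1+2L)$. We claim that
\begin{equation}\label{scalar}
F(y)\doteq2y+e^{-y}-1-\frac{e^{\theta y}-1}\theta\ge0,\qquad y\le L.
\end{equation}
We have $F(0)=0$ and $F'(y)=2-e^{-y}-e^{\theta y}$. For $y\le0$,
$F'(y)\le2-e^{-y}-e^y\le0$. For $0\le y\le L$ we have $\theta y\le y/(1+2y)$. The
bound $e^s\le1/(1-s)$, valid for $s<1$, then gives
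$e^{-y}+e^{\theta y}\le\frac1{1+y}+\frac{1+2y}{1+y}=2$, so $F'(y)\ge0$. This proves
(\ref{scalar}).

Now take $y=\log(q/w)$. By (\ref{young}) with $z=e^{\theta y}$, followed by
(\ref{scalar}),
\begin{align*}
i(p,w)&=i(p,q)+py+w-q\\
&\le(1+\theta^{-1})\,i(p,q)+q(2y+e^{-y}-1)+w-q\\
&=(2+2L)\,i(p,q)+2\,i(q,w).
\end{align*}
Using $w$ in Lemma \ref{dual} and applying (\ref{wq}),
\[
G_\mu(\eps)\le(2+2L)I(p,q)+2\eps\int|\nabla q|+\eps L+2\eta.
\]
Let $\eta\downarrow0$ and take the infimum over $q$.
\end{proof}

\begin{remark}
For unrestricted $\mu$, the constant $k+1$ cannot be replaced by any number
smaller than $k$. Let $\X$ be the unit ball and let $\mu$ be uniform on the
concentric ball of radius $r<\eps$. Expanding this ball to radius $\eps$ shows
that $G_\mu(\eps)\ge k\log(\eps/r)$. Let $0\le\zeta\le1$ be a compactly supported
Lipschitz function equal to $1$ on the unit ball. The choice
$q(x)=1+r^{1-k}\zeta(x/r)$ gives
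$E_\mu(\eps)\le(1+\eps(k-1))\log(1/r)+O(1)$ as $r\downarrow0$. Now let
$r\downarrow0$ and then $\eps\downarrow0$.
\end{remark}

\section{Rates of Convergence in Variation and in Kullback-Leibler
Divergence}\label{rates}

We now turn to the question posed in the Introduction. For $0<\eps<1$ and
$\delta\ge0$, set
\[
V_\mu(\eps,\delta)\doteq\sup_\nu\|\nu-\mu\|_V,\qquad
K_\mu(\eps,\delta)\doteq\sup_\nu\KL[\nu\|\mu],
\]
where $\nu$ ranges over the measures in $\h(\X)$ with $\rho(\nu,\mu)\le\eps$ and
$|\Ent[\nu]-\Ent[\mu]|\le\delta$. These are the best possible moduli for passing
from assertion (i) to convergence in variation and to assertion (ii).

To bound them from below, we first raise the entropy of $\mu$ by Theorem
\ref{thmgain}. We then spend the gain on an oscillation too fine for the
Prohorov metric to detect.

\begin{theorem}\label{thmlower}
Let $\X$ be a convex body, $\mu\in\h(\X)$, $0<\eps<1$ and $\delta\ge0$. Put
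$S\doteq\delta+E_\mu(\eps)/2$. There is $\nu\in\h(\X)$ with
$\rho(\nu,\mu)\le\eps$ and $\Ent[\nu]=\Ent[\mu]-\delta$ such that
\[
\KL[\nu\|\mu]\ge S\qquad\text{and}\qquad\|\nu-\mu\|_V^2\ge\min\{1,S\}.
\]
If $0<a\le p\le b<\infty$ and $S\le1/8$, the density of $\nu$ can be taken to lie
in $[a/2,3b/2]$.
\end{theorem}

\begin{proof}
Let $\eps'\doteq4\eps/5$, and let $\sigma_*$ maximize the entropy on
$\U_\mu(\eps',\eps')$. By Theorem \ref{thmgain},
\[
\Ent[\sigma_*]-\Ent[\mu]\ge(1-e^{-1})E_\mu(\eps')
\ge\tfrac45(1-e^{-1})E_\mu(\eps)\ge\tfrac12E_\mu(\eps).
\]
On the segment from $\mu$ to $\sigma_*$ the entropy is finite, concave and upper
semicontinuous, hence continuous. So the segment contains a measure $\sigma$,
with density $u$ say, such that $\Ent[\sigma]=\Ent[\mu]+E_\mu(\eps)/2$. It
satisfies $\rho(\sigma,\mu)\le\eps'$.

If $S\le\log2$, choose $s\in[0,1]$ with $\ell(s)=S$ and put
$(t,\xi_1,\xi_0)\doteq(\frac12,1+s,1-s)$. Otherwise put
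$(t,\xi_1,\xi_0)\doteq(e^{-S},e^S,0)$. In both cases
\begin{equation}\label{xi}
t\xi_1+(1-t)\xi_0=1,\qquad t\xi_1\log\xi_1+(1-t)\xi_0\log\xi_0=S.
\end{equation}
Partition $\X$ into finitely many Borel cells of diameter at most $\eps/5$. By
Lyapunov's convexity theorem \cite[Theorem 5.5]{Ru}, each cell $Q$ has a Borel
subset $B_Q$ with $\int_{B_Q}f=t\int_Qf$ for each of the three functions $f=p$,
$f=u$ and $f=u\log u$. Let $B$ be the union of the sets $B_Q$. Let $\nu$ have
density $\xi_1u$ on $B$ and $\xi_0u$ outside $B$.

By (\ref{xi}), $\nu(Q)=\sigma(Q)$ for every cell. Hence
$\rho(\nu,\sigma)\le\eps/5$ and $\rho(\nu,\mu)\le\eps$. Again by (\ref{xi}),
$\Ent[\nu]=\Ent[\sigma]-S=\Ent[\mu]-\delta$. We have $\mu(B)=t$ and
$\nu(B)=t\xi_1$, so the data processing inequality for the partition
$\{B,\X\setminus B\}$ gives $\KL[\nu\|\mu]\ge S$. Moreover
$\|\nu-\mu\|_V\ge2t(\xi_1-1)$. The right side is $s\ge\sqrt S$ in the first case
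and $2(1-e^{-S})\ge1$ in the second.

For the last assertion, $S\le1/8$ implies $s\le1/2$. It therefore suffices to
show that the density $u_*$ of $\sigma_*$ lies in $[a,b]$ almost everywhere.
Suppose it does not. Then $\sigma_*(Z)>\mu(Z)$ for $Z=\{u_*>b\}$ or for
$Z=\{u_*\ge a\}$. The restriction $\pi'$ of an admissible coupling for $\sigma_*$
to $(\X\setminus Z)\times Z$ is thus nonzero. By (\ref{return}), the measures
$\sigma_*+\theta(\pi_1'-\pi_2')$, $0\le\theta\le1$, lie in $\U_\mu(\eps',\eps')$.
Their densities are at most $u_*+p$, so their entropies are finite. By concavity
of $-z\log z$ and monotone convergence, the right derivative of the entropy at
$\theta=0$ is
\[
\int\log u_*\,d\pi_2'-\int\log u_*\,d\pi_1'.
\]
This is positive, possibly infinite, because every value of $u_*$ on $Z$ exceeds
every value outside $Z$. That contradicts the choice of $\sigma_*$.
\end{proof}

The next theorem supplies the matching upper bounds.

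\begin{theorem}\label{thmmain}
Let $\X$ be a convex body, $\mu\in\h(\X)$, $0<\eps<1$ and $\delta\ge0$. Then
\begin{equation}\label{mainV}
\min\big\{1,\delta+\tfrac12E_\mu(\eps)\big\}\le V_\mu(\eps,\delta)^2
\le4\delta+8C_\mu E_\mu(\eps).
\end{equation}
If in addition $\Lambda(p)<\infty$, then
\begin{equation}\label{mainK}
\delta+\tfrac12E_\mu(\eps)\le K_\mu(\eps,\delta)
\le\big(25+12\Lambda(p)\big)\big(\delta+C_\mu E_\mu(\eps)\big).
\end{equation}
\end{theorem}

\begin{proof}
The lower bounds come from Theorem \ref{thmlower}. For the upper bounds, let
$\nu\in\U_\mu(\eps,\eps)$ have density $v$ and satisfy
$\Ent[\nu]\ge\Ent[\mu]-\delta$. Write $G\doteq G_\mu(\eps)$ and
$\psi\doteq(v-p)^2/(v+p)$. The midpoint $(\mu+\nu)/2$ lies in
$\U_\mu(\eps,\eps)$, so (\ref{mid}) gives
\begin{equation}\label{Delta}
\tfrac12\|\nu-\mu\|_V^2\le\int\psi\le4G+2\delta.
\end{equation}
With Theorem \ref{thmgain}, this proves (\ref{mainV}).

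Suppose now that $\Lambda(p)<\infty$. Put $v_0\doteq\min\{v,2p\}$ and
$m\doteq\int(v-v_0)$. We have
\[
\frac{(v_0-p)^2}p+(v-v_0)\le3\psi.
\]
Where $v\le2p$, this holds because $v+p\le3p$. Where $v>2p$, the left side equals
$v-p$, and $(v-p)/(v+p)\ge1/3$.

Let $\pi$ be admissible for $\nu$, and put $d\pi'\doteq(1-v_0(y)/v(y))\,d\pi$. The
second marginal of $\pi'$ has density $v-v_0$. The first has a density $f\le p$
with $\int f=m$. By (\ref{return}), the measure $\nu'$ with density
$v'\doteq v_0+f$ lies in $\U_\mu(\eps,\eps)$. Since $f^2/p\le f$,
\[
\KL[\nu'\|\mu]\le\int\frac{(v'-p)^2}p\le2\int\frac{(v_0-p)^2}p+2m\le6\int\psi.
\]
The function $v'-v=f-(v-v_0)$ is a difference of two nonnegative functions of
integral $m\le3\int\psi$. Subtracting (\ref{ident}) for $\nu'$ from (\ref{ident})
for $\nu$,
\begin{align*}
\KL[\nu\|\mu]&=\KL[\nu'\|\mu]+\Ent[\nu']-\Ent[\nu]+\int(v'-v)\log p\\
&\le6\int\psi+G+\delta+m\Lambda(p)
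\le G+\delta+\big(6+3\Lambda(p)\big)\int\psi.
\end{align*}
By (\ref{Delta}) this is at most $(25+12\Lambda(p))(G+\delta)$, and Theorem
\ref{thmgain} gives (\ref{mainK}).
\end{proof}

The theorem reduces the question of rates to an approximation problem for $p$,
and we record two consequences. Write $\mathrm{Var}(p)\in[0,\infty]$ for the total
variation of the distributional gradient of $p$ in the interior of $\X$.

\begin{corollary}\label{BV}
Let $\X$ be a convex body and $\mu\in\h(\X)$. Then
\begin{equation}\label{slope}
\lim_{\eps\downarrow0}\frac{E_\mu(\eps)}\eps=\sup_{\eps>0}\frac{E_\mu(\eps)}\eps
=\mathrm{Var}(p)+\Lambda(p).
\end{equation}
Consequently, as $\eps\downarrow0$, each of $V_\mu(\eps,0)^2$ and $K_\mu(\eps,0)$
is $O(\eps)$ if and only if $\mathrm{Var}(p)+\Lambda(p)<\infty$, and each is
$o(\eps)$ if and only if $\mu=\lambda_\X$.
\end{corollary}

\begin{proof}
The first equality holds by monotonicity. Suppose that
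$\mathrm{Var}(p)+\Lambda(p)<\infty$, and place the origin in the interior of $\X$.
For $\theta<1$ the function $p(\theta x)$ is defined on a neighborhood of $\X$.
Mollifying it and letting $\theta\uparrow1$ gives $q_n\in\Lp$ with values in
$[\essinf p,\esssup p]$, such that $q_n\to p$ in $L^1$ and
$\limsup\int|\nabla q_n|\le\mathrm{Var}(p)$. By (\ref{quad}), $I(p,q_n)\to0$. Hence
$E_\mu(\eps)\le\eps(\mathrm{Var}(p)+\Lambda(p))$.

Conversely, suppose the limit in (\ref{slope}) is finite. Choose $q_\eps$
attaining $E_\mu(\eps)$ to within $\eps^2$. Then
$\int(\sqrt p-\sqrt{q_\eps})^2\le I(p,q_\eps)\to0$, so $q_\eps\to p$ in $L^1$. Both
$\mathrm{Var}$ and $\Lambda$ are lower semicontinuous under this convergence (for
$\Lambda$, pass to an almost everywhere convergent subsequence). So the limit is
at least $\mathrm{Var}(p)+\Lambda(p)$. The remaining assertions follow from
Theorems \ref{thmlower} and \ref{thmmain}.
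\end{proof}

\begin{corollary}\label{holder}
Let $0<\alpha<1$.
\begin{itemize}
\item[(a)] If $p$ is positive and $\alpha$-H\"older on a convex body, there is
$C<\infty$ such that $K_\mu(\eps,\delta)\le C(\delta+\eps^{2\alpha/(1+\alpha)})$ for
all $0<\eps<1$ and $\delta\ge0$.
\item[(b)] There are a positive $\alpha$-H\"older density on $[0,1]^k$ and $c>0$
such that $K_\mu(\eps,0)$ and $V_\mu(\eps,0)^2$ are at least
$c\,\eps^{2\alpha/(1+\alpha)}$ for all $0<\eps<1$.
\item[(c)] Let $r(\eps)\to0$ as $\eps\downarrow0$. There is a positive continuous
density on $[0,1]^k$ such that $K_\mu(\eps,0)$ and $V_\mu(\eps,0)^2$ are at least
$r(\eps)$ for all small $\eps$.
\end{itemize}
For small $\eps$, the lower bounds in (b) and (c) are realized by measures with
densities in $[1/4,9/4]$.
\end{corollary}

\begin{proof}
For (a), let $A$ be the H\"older constant and $a\doteq\min p$. For $t>0$ put
$q(x)\doteq\min_{y\in\X}\{p(y)+At^{\alpha-1}|x-y|\}$. Then $a\le q\le p$,
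$p-q\le At^\alpha$ and $|\nabla q|\le At^{\alpha-1}$. By (\ref{quad}),
\[
E_\mu(\eps)\le|\X|\Big(\frac{A^2t^{2\alpha}}{2a}+\eps At^{\alpha-1}\Big)+\eps\Lambda(p).
\]
Take $t=\eps^{1/(1+\alpha)}$ and apply (\ref{mainK}).

For (b) and (c), consider the densities
\[
p(x)\doteq1+\sum_{j\ge1}c_j\sin(2^j\pi x_1),\qquad c_j\ge0,\quad\sum_jc_j\le\tfrac12.
\]
The function $\sin(2^j\pi x_1)$ has a primitive in $x_1$ that vanishes at $0$ and
$1$ and is bounded by $2^{-j}$. For $q\in\Lp$ with values in $[1/2,3/2]$,
integration by parts and (\ref{quad}) give
\[
\frac{c_j}2=\int p(x)\sin(2^j\pi x_1)\,dx
\le\sqrt{\tfrac32I(p,q)}+2^{-j}\int|\nabla q|.
\]
One of the two terms on the right is at least $c_j/4$. Therefore
\begin{equation}\label{lac}
E_\mu(\eps)\ge c_j^2/24\qquad\text{whenever }\eps\ge2^{-j}c_j.
\end{equation}

For (b), take $c_j=\frac12(2^\alpha-1)2^{-j\alpha}$. Then $p$ is a Weierstrass
function, and is $\alpha$-H\"older. Let $j$ be the least integer with
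$2^{-j(1+\alpha)}\le\eps$. Then (\ref{lac}) applies, and
$2^{-j}\ge\frac12\eps^{1/(1+\alpha)}$. Theorem \ref{thmlower} gives the claim.

For (c), choose $\eps_n\downarrow0$ with $r\le4^{-n-1}/48$ on $(0,\eps_n]$. Then
choose $j_1<j_2<\cdots$ with $2^{-j_n}\le\eps_{n+1}$. Put $c_{j_n}=2^{-n-1}$ for
$n\ge1$, and let all other coefficients vanish. By (\ref{lac}),
$E_\mu(\eps)/2\ge r(\eps)$ on each interval $[\eps_{n+1},\eps_n]$, and Theorem
\ref{thmlower} applies again. The final assertion is the last part of that
theorem, since $1/2\le p\le3/2$ and $E_\mu(\eps)\to0$.
\end{proof}

\begin{remark}
For small $\eps$, the examples in Corollary \ref{holder} satisfy the hypotheses
of \cite[Corollary 3.1]{PP} and the likelihood ratio bound of
\cite[Theorem 4.1]{PP}. Those boundedness conditions therefore give no better
rate.
\end{remark}

\begin{remark}
The linear growth in $\Lambda(p)$ in (\ref{mainK}) is needed already for $k=1$,
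where $C_\mu=2$. Divide $[0,1]$ into $2N$ equal intervals. Let $p$ take the
values $b$ and $a$ alternately, where $0<a<b$ and $a+b=2$. For $\eps<1/N$, let
$\nu$ be the translate of $\mu$ by $\eps/2$ modulo $1$. Then
$\rho(\nu,\mu)\le\eps$, $\Ent[\nu]=\Ent[\mu]$ and
$\KL[\nu\|\mu]=\frac12N\eps(b-a)\Lambda(p)$. By (\ref{slope}),
$E_\mu(\eps)\le\eps(2N(b-a)+\Lambda(p))$. Hence
$K_\mu(\eps,0)\ge\frac15\Lambda(p)E_\mu(\eps)$ once $N$ is large.
\end{remark}

\section{General Supports: The Exact Range of the Equivalence}\label{general}

In this section $\X$ is any closed set of positive, possibly infinite, Lebesgue
measure. We determine the limits $\mu$ for which assertions (i) and (ii) of the
Introduction imply one another. Part (b) below is the differential counterpart
of the continuity theorem of Harremo\"es \cite{Ha} for power dominated
distributions, and its sufficiency half is essentially \cite[Lemma 3.1]{Cs}. It
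is included to complete the characterization.

\begin{theorem}\label{thmclass}
Let $\mu\in\h(\X)$ have density $p$, and set $0^{-\eta}=\infty$ for $\eta>0$.
\begin{itemize}
\item[(a)] Assertion (i) implies (ii) for all sequences in $\h(\X)$ if and only
if $\int p^{-\eta}<\infty$ for some $\eta>0$.
\item[(b)] Assertion (ii) implies (i) for all sequences in $\h(\X)$ if and only
if $\int(p^{1-\eta}+p^{1+\eta})<\infty$ for some $\eta\in(0,1)$.
\end{itemize}
In particular, (i) and (ii) are equivalent for all sequences in $\h(\X)$ if and
only if $\int(p^{-\eta}+p^{1+\eta})<\infty$ for some $\eta>0$.
\end{theorem}

\begin{proof}
(a) Suppose $\int p^{-\eta}<\infty$. Then $p>0$ almost everywhere, and
$|\X|<\infty$ because $1\le p+p^{-\eta}$. Let $\{\mu_n\}$, with densities $p_n$,
satisfy (i). Upper semicontinuity gives
$\limsup\Ent[(\mu+\mu_n)/2]\le\Ent[\mu]$, so $p_n\to p$ in $L^1$ by (\ref{mid}). It
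suffices to prove (ii) along subsequences on which $p_n\to p$ almost everywhere.
The inequalities $i(p_n,p)\ge0$ and $i(p_n,p^{-\eta})\ge0$ show that $p_n\log p$ is
integrable, and
\[
I(p_n,p^{-\eta})=-\Ent[\mu_n]+\eta\int p_n\log p-1+\int p^{-\eta}.
\]
By Fatou's lemma, $\liminf I(p_n,p^{-\eta})\ge I(p,p^{-\eta})$. Since the entropies
converge, $\liminf\int p_n\log p\ge\int p\log p$. Now (\ref{ident}) gives (ii).

For the converse we use the following consequence of the log-sum inequality:
\begin{equation}\label{logsum}
\nu(A)\ge m>0\quad\Longrightarrow\quad\KL[\nu\|\mu]\ge m\log\frac m{\mu(A)}-m.
\end{equation}
If $|\X|=\infty$, we balance a tall spike against a flat one, as in
\cite[Example 6]{Go}. Choose $A_n\subseteq\{p\le1\}$ with $|A_n|=e^{-n}$ and
$B_n\subseteq\X$ with $|B_n|=e^n$. For $n\ge2$ put
\[
\mu_n\doteq(1-2/n)\mu+(\lambda_{A_n}+\lambda_{B_n})/n.
\]
By (\ref{mix}), the entropy of $(\lambda_{A_n}+\lambda_{B_n})/2$ lies in
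$[0,\log2]$, and then (i) holds. By (\ref{logsum}) with $A=A_n$,
$\liminf\KL[\mu_n\|\mu]\ge1$.

Suppose instead that $|\X|<\infty$ and $\int p^{-\eta}=\infty$ for all $\eta>0$. For
each $n$ there is $t_n\ge n+1$ such that $A_n\doteq\{p\le e^{-t_n}\}$ has measure
at least $e^{-t_n/n}$, since otherwise the integral would be finite for
$\eta<1/n$. Put $\mu_n\doteq(1-1/t_n)\mu+\lambda_{A_n}/t_n$. As
$t_n^{-1}\log|A_n|\to0$, assertion (i) follows from (\ref{mix}). But
$\mu(A_n)\le|\X|e^{-t_n}$, so again $\liminf\KL[\mu_n\|\mu]\ge1$.

(b) Put $f\doteq\log p$. The stated condition means that
$\int e^{\eta|f|}d\mu<\infty$ for some $\eta>0$. Assume this and (ii). By Pinsker's
inequality, $\mu_n\to\mu$ in variation, and hence weakly. With
$f_R\doteq|f|\mathbf 1\{|f|>R\}$, inequality (\ref{young}) gives
\[
\eta\int f_R\,d\mu_n\le\KL[\mu_n\|\mu]+\int(e^{\eta f_R}-1)\,d\mu.
\]
The right side tends to $0$ as $n\uparrow\infty$ and then $R\uparrow\infty$. Thus
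$\int f\,d\mu_n\to\int f\,d\mu$, and (\ref{ident}) gives (i).

If the condition fails, then for $g=f$ or for $g=-f$ we have
$\int e^{\eta g}d\mu=\infty$ for all $\eta>0$. As before, there are $t_n\ge n+1$
such that $A_n\doteq\{g\ge t_n\}$ satisfies $\mu(A_n)\ge e^{-t_n/n}$. Put
\[
\mu_n\doteq(1-1/t_n)\mu+\mu(\,\cdot\mid A_n)/t_n\in\h(\X).
\]
Convexity of the divergence gives $\KL[\mu_n\|\mu]\le1/n$. However,
$\liminf\int g\,d\mu_n\ge\int g\,d\mu+1$. By (\ref{ident}), $\Ent[\mu_n]$ does not
converge to $\Ent[\mu]$.

The last assertion follows from (a) and (b), because the condition in (a)
forces $|\X|<\infty$.
\end{proof}

\begin{remark}
Neither continuity nor boundedness of $\log p$ is thus needed for the
equivalence. On $[0,1]$, for example, it holds for the density proportional to
$x^\gamma$ for every $\gamma>-1$. It fails for the smooth density proportional
to $e^{-1/x}$.
\end{remark}

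\section{Conclusion}\label{concl}

On a convex body, a total variation denoising energy of the limiting density
determines the rate at which weak convergence and entropy convergence force
convergence in variation. This holds for every limit of finite entropy, up to
factors depending on the dimension. When the log-density is bounded, the same
energy determines the rate in Kullback-Leibler divergence, and the factors do
not depend on the dimension. The lower bounds hold at each fixed limit and at
every scale, including the case of exactly equal entropies. On general closed
sets, the equivalence of Piera and Parada holds precisely under the
integrability condition of Theorem \ref{thmclass}.

We have not determined the rates on nonconvex sets. For the Kullback-Leibler
rate at limits with unbounded log-density, we have only the lower bound of
Theorem \ref{thmlower}.

\end{document}
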